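# On the necessity of nonsummable errors in the shrinking projection method without the Kadec–Klee property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ibaraki and Saejung (J. Inequal. Appl. 2023:92) showed that, in smooth and uniformly convex Banach spaces, the shrinking projection method for cutter mappings of type (P) withstands nonsummable errors. We determine what remains of this in smooth, strictly convex, and reflexive spaces. Call a sequence of error tolerances *effective* if some deterministic choice of the inexact projections makes the lower limit of the residuals zero for every such mapping. We prove a trichotomy: the effective sequences are all sequences, or exactly the nonsummable ones, or exactly those not tending to zero. The three classes of spaces are described geometrically, and the first consists of the Kadec–Klee spaces. In every other space, and for any summable tolerances, there is a convex feasibility problem on which every run converges weakly to a nonsolution. We deduce a characterization of superreflexivity among separable reflexive spaces. For superreflexive spaces, bounded domains, and nonincreasing tolerances, we give an explicit choice of the projections with a residual estimate that is sharp in a renormed $\ell^q$.

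**Mathematics Subject Classification:** 47H09, 47J25, 46B20

**Keywords:** Shrinking projection method; Cutter type mapping; Nonsummable errors; Kadec–Klee property; Superreflexivity; Lower bound

## 1 Introduction

The shrinking projection method of Takahashi et al. [19] approximates a fixed point by projecting a given point onto a decreasing sequence of convex sets. Kimura and Takahashi [13] studied it in Banach spaces with the Kadec–Klee property. Kimura [11] allowed inexact projections whose errors need not be summable. This was developed by Ibaraki and Kimura [8], Ibaraki and Kajiba [7], and, for cutter mappings in uniformly convex spaces, Ibaraki and Saejung [9]. Takeuchi [20] and Ibaraki [6] control the inexactness by allowable ranges instead. In this line of work an error is something that the method has to survive. We show that, once the Kadec–Klee property is lost, nonsummable errors become necessary, and that in superreflexive spaces they are also sufficient.

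Throughout, $E$ is a smooth, strictly convex, and reflexive real Banach space, $J:E\to E^*$ is its normalized duality mapping, and $V(x,y):=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. We write $\rightharpoonup$ for weak convergence, and $P_F$ and $\Pi_F$ for the metric and generalized projections onto $F$. The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

Let $C\subset E$ be closed and convex. A mapping $T:C\to E$ with $\operatorname{Fix}(T)\ne\emptyset$ is a *cutter mapping of type (P)* [1, 12] if
$$\langle Tx-z,J(x-Tx)\rangle\ge0\quad\text{for all }x\in C,\ z\in\operatorname{Fix}(T).$$
We say that $I-T$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in\operatorname{Fix}(T)$. If $F$ is closed and convex and meets $C$, then $T=P_F|_C$ has both properties, and $\operatorname{Fix}(T)=C\cap F$.

### 1.1 Runs and rules

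A *problem* consists of such $C$ and a cutter mapping $T$ of type (P), a point $u\in E$, and one of the functionals
$$\varphi:=\|\cdot-u\|^2\quad\text{or}\quad\varphi:=V(\cdot,u).$$
Given *tolerances* $\{\delta_n\}\subset[0,\infty)$, a *run* is a sequence $\{x_n\}$ such that, with $C_1:=C$ and $m_n:=\min_{C_n}\varphi$,
$$x_n\in C_n,\qquad \varphi(x_n)\le m_n+\delta_n,\tag{1}$$
$$C_{n+1}:=\{z\in C_n:\langle Tx_n-z,J(x_n-Tx_n)\rangle\ge0\}.\tag{2}$$
These are the schemes of [9, Theorems 14 and 15], except that we impose (1) on $x_1$ too. The *residual* at step $n$ is $\|x_n-Tx_n\|$.

A *rule* is a deterministic way of choosing $x_n$. It receives $C$, $\varphi$, and pairs $(x_k,y_k)$, $k<n$, and forms $C_n$ with $y_k$ in place of $Tx_k$. Whenever $C_n\neq\emptyset$, it returns a point satisfying (1). On a problem it is fed $y_k=Tx_k$. We call $\{\delta_n\}$ *effective* for $E$ if some rule achieves
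$$\liminf_n\|x_n-Tx_n\|=0$$
on every problem.

### 1.2 Slices and chains

For a unit vector $e$ and $h>0$, put
$$S(e,h):=\{z\in E:\|z\|\le1+h,\ \langle z,Je\rangle\ge1-h\}.$$
The following facts are classical (compare [4, 18]).

**Lemma 1** *The following hold.*

(a) *If $z_k\in S(e,h_k)$ and $h_k\to0$, then $z_k\rightharpoonup e$.*

(b) *$E$ has the Kadec–Klee property if and only if $\operatorname{diam}S(e,h)\to0$ as $h\to0$ for every unit vector $e$.*

*Proof* (a) A weak cluster point $z$ satisfies $\|z\|\le1\le\langle z,Je\rangle$, so $z=e$ by strict convexity.

(b) In (a) we also have $\|z_k\|\to1$, which gives one implication. Conversely, if $x_k\rightharpoonup x\ne0$ and $\|x_k\|\to\|x\|$, then $x_k/\|x\|$ eventually lies in each $S(x/\|x\|,h)$. □

A finite sequence $z_1,\dots,z_N$ is an *$\varepsilon$-chain* if
$$d(\operatorname{conv}\{z_1,\dots,z_i\},\operatorname{conv}\{z_{i+1},\dots,z_N\})\ge\varepsilon\quad(1\le i<N).$$
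Such sequences go back to James [10], and they are used to measure the failure of super weak compactness in [5, 14]. We say that $E$ has *property (S)* if, for every unit vector $e$ and every $\varepsilon>0$, there is $h>0$ such that the $\varepsilon$-chains in $S(e,h)$ have bounded length. By Lemma 1, the Kadec–Klee property implies (S).

Our aim is to establish the following classification (Theorem 12).

| Geometry of $E$ | Effective tolerances |
|---|---|
| Kadec–Klee | all sequences |
| (S), but not Kadec–Klee | exactly those with $\sum_n\delta_n=\infty$ |
| not (S) | exactly those with $\limsup_n\delta_n>0$ |

## 2 Preliminaries

We need two groups of known results and one elementary lemma.

**Lemma 2** ([10]; see also [2]) *If a Banach space is superreflexive, then for every $\varepsilon>0$ the $\varepsilon$-chains in its unit ball have bounded length. If it is not superreflexive, then its unit ball contains $\frac12$-chains of every length.*

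In particular, if $E$ is superreflexive, then it has property (S).

**Lemma 3** *The following hold.*

(a) ([21, 22]) *$E$ has an equivalent strictly convex norm with the Kadec–Klee property. For such a norm, the points of least norm in a decreasing sequence of closed convex sets with nonempty intersection converge strongly to a point of the intersection.*

(b) ([17]) *If $E$ is superreflexive, then there are an equivalent norm $|\cdot|$, $q\ge2$, and $c>0$ such that*
$$\Big|\frac{x+y}2\Big|^q\le\frac{|x|^q+|y|^q}2-c\|x-y\|^q\quad\text{for all }x,y\in E.\tag{3}$$

Put $u_0:=u$ if $\varphi=\|\cdot-u\|^2$, and $u_0:=0$ if $\varphi=V(\cdot,u)$. In both cases $\varphi-\|\cdot-u_0\|^2$ is affine and continuous, and $\varphi$ is nonnegative, coercive, and strictly convex.

**Lemma 4** *Suppose that $\{x_n\}$ is a run. Then $\operatorname{Fix}(T)\subset C_\infty:=\bigcap_nC_n$. If $p$ denotes the minimizer of $\varphi$ on $C_\infty$, then $m_n\le m_{n+1}\le\varphi(p)$ and the following hold.*

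(a) *$\|x_n-Tx_n\|\le d(x_n,C_{n+1})$.*

(b) *If $z_n\in C_n$ and $\limsup_n\varphi(z_n)\le\varphi(p)$, then $z_n\rightharpoonup p$ and $\|z_n-u_0\|\to\|p-u_0\|$.*

*Proof* The first assertions are immediate from the definitions. For $z\in C_{n+1}$ we have $\langle x_n-z,J(x_n-Tx_n)\rangle\ge\|x_n-Tx_n\|^2$, which gives (a). In (b), the sequence is bounded, and every weak cluster point lies in $C_\infty$ and has $\varphi$-value at most $\varphi(p)$. Hence $z_n\rightharpoonup p$ and $\varphi(z_n)\to\varphi(p)$. The convergence of the norms follows. □

Finally, let $H:=\{z:\langle z,f\rangle\le0\}$ with $f\in E^*$, and suppose that $\langle x,f\rangle>0$. Then
$$P_Hx=x-\frac{\langle x,f\rangle}{\|f\|^2}J^{-1}f,\qquad \{z:\langle P_Hx-z,J(x-P_Hx)\rangle\ge0\}=H.\tag{4}$$

## 3 Main results

We first construct rules and then show that no other tolerances are effective.

### 3.1 Two key lemmas

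Fix $\varepsilon>0$ and put $d(z,\emptyset):=\infty$. Let $\mathcal K_0$ be the family of all bounded closed convex subsets of $E$, including $\emptyset$. Let $\mathcal K_{N+1}$ consist of the nonempty $K\in\mathcal K_0$ such that, for every $z\in E$, some $K'\in\mathcal K_N$ satisfies $K'\subset K$ and $d(z,K')\ge\varepsilon$. By induction, $\mathcal K_{N+1}\subset\mathcal K_N$. Put
$$\rho(K):=\sup\{N:K\in\mathcal K_N\}.$$
Then $\rho$ is monotone under inclusion, $\rho(\emptyset)=0$, and $\rho(K)\ge1$ for $K\ne\emptyset$. This rank is modelled on the mistake bound of Littlestone [15].

**Lemma 5** *If $\rho(K)=\infty$, then $K$ contains $\frac\varepsilon2$-chains of every length.*

*Proof* Fix $N$. Since $K$ is bounded, there is $M$ such that the convex hull of any $N$ points of $K$ has an $\frac\varepsilon2$-net of at most $M$ points. Put $K_1:=K$. Given $K_i\in\mathcal K_{(N-i)M+1}$, choose $z_i\in K_i$. If $i<N$, apply the definition of the families successively to the points of such a net of $\operatorname{conv}\{z_1,\dots,z_i\}$. This gives $K_{i+1}\subset K_i$ in $\mathcal K_{(N-i-1)M+1}$ at distance at least $\varepsilon$ from the net, hence at least $\frac\varepsilon2$ from the hull. As $z_{i+1},\dots,z_N\in K_{i+1}$, we obtain an $\frac\varepsilon2$-chain. □

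For a closed convex set $D$, write $D[s]:=\{z\in D:\varphi(z)\le s\}$. The next lemma turns a tolerance into a proportional amount of progress.

**Lemma 6** *Suppose that $D$ is nonempty, closed, and convex, $m:=\min_D\varphi$, $\eta>0$, and $N:=\rho(D[m+\eta])<\infty$. Then there are $x\in D[m+\eta]$ and an interval $L\subset[m,m+\eta]$ of length $\eta/N$ such that*
$$\rho(D'[s])\le\rho(D[s])-1\quad(s\in L)$$
*for every closed convex $D'\subset D$ with $d(x,D')\ge2\varepsilon$.*

*Proof* Put $s_i:=m+i\eta/N$. The $N+1$ numbers $\rho(D[s_0])\le\dots\le\rho(D[s_N])$ lie in $\{1,\dots,N\}$. Hence $\rho(D[s])$ has a constant value $l$ on some $L=[s_{i-1},s_i]$.

Since $K:=D[s_i]\notin\mathcal K_{l+1}$, there is $z\in E$ such that every closed convex $K'\subset K$ with $d(z,K')\ge\varepsilon$ has $\rho(K')<l$. Taking $K'=K$ shows that $d(z,K)<\varepsilon$. Choose $x\in K$ with $\|x-z\|<\varepsilon$. If $d(x,D')\ge2\varepsilon$ and $s\in L$, then $D'[s]\subset K$ and $d(z,D'[s])\ge\varepsilon$. Thus $\rho(D'[s])\le l-1$. □

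### 3.2 Effective tolerances

**Theorem 7** *Suppose that one of the following conditions holds:*

(i) *$E$ has the Kadec–Klee property;*

(ii) *$E$ has property (S) and $\sum_n\delta_n=\infty$;*

(iii) *$\limsup_n\delta_n>0$.*

*Then there is a rule such that, on every problem, $\liminf_n\|x_n-Tx_n\|=0$ and $\{x_n\}$ converges weakly. If $I-T$ is demiclosed at zero, then the weak limit is $P_{\operatorname{Fix}(T)}u$ or $\Pi_{\operatorname{Fix}(T)}u$, according to the choice of $\varphi$.*

*Proof* It suffices to find a rule for which $\liminf_n\|x_n-Tx_n\|=0$ and $\varphi(x_n)-m_n\to0$. Indeed, Lemma 4 then gives $x_n\rightharpoonup p$. Under demiclosedness, $p\in\operatorname{Fix}(T)\subset C_\infty$, so $p$ minimizes $\varphi$ on $\operatorname{Fix}(T)$.

(i) Let $x_n$ minimize $\varphi$ on $C_n$. By Lemma 4(b) and the Kadec–Klee property, $x_n\to p$. By Lemma 4(a), $\|x_n-Tx_n\|\le\|x_n-p\|\to0$.

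In the other two cases the rule works in phases $j=1,2,\dots$. Phase $j$ ends with its first step whose residual is less than $2/j$. We must show that every phase ends.

(ii) Choose $\eta_n\in[0,\delta_n]$ with $\eta_n\to0$ and $\sum_n\eta_n=\infty$. In phase $j$, use the rank $\rho$ belonging to $\varepsilon:=1/j$. If $\eta_n>0$ and $\rho(C_n[m_n+\eta_n])<\infty$, let $x_n$ be given by Lemma 6 with $D=C_n$ and $\eta=\eta_n$. Otherwise let $x_n$ minimize $\varphi$ on $C_n$. In both cases $\varphi(x_n)-m_n\le\eta_n$.

Assume that phase $j$ never ends. By Lemma 4(a), $d(x_n,C_{n+1})\ge2\varepsilon$ for all large $n$. Put
$$Z_n:=C_n[\varphi(p)+1/n],\qquad\lambda:=\|p-u_0\|.$$
Lemma 4(b) applies to every choice of points $z_n\in Z_n$. If $\lambda=0$, it shows that $\operatorname{diam}Z_n\to0$. If $\lambda>0$, it shows that for each $h>0$,
$$Z_n\subset u_0+\lambda S\big((p-u_0)/\lambda,h\big)\quad\text{for all large }n.$$
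In either case, using (S) in the second, we find $l$ such that the $\frac\varepsilon2$-chains in $Z_l$ have bounded length. By Lemma 5, $N:=\rho(Z_l)<\infty$.

For $n\ge l$, put
$$\Phi_n:=\int_0^{\varphi(p)+1/l}\rho(C_n[s])\,ds.$$
The integrand is monotone in $s$, nonincreasing in $n$, and at most $N$. For large $n$ we have $m_n+\eta_n\le\varphi(p)+1/l$, so $C_n[m_n+\eta_n]\subset Z_l$. Lemma 6 with $D'=C_{n+1}$ now gives
$$0\le\Phi_{n+1}\le\Phi_n-\eta_n/N$$
for all large $n$. This contradicts $\sum_n\eta_n=\infty$.

(iii) Fix a norm as in Lemma 3(a). In phase $j$, put $\eta:=\min\{1/j,\frac12\limsup_k\delta_k\}$, and let $s_n$ be the least integer multiple of $\eta$ exceeding $m_n$. If $\delta_n\ge\eta$, let $x_n$ be the point of $C_n[s_n]$ that is smallest in the new norm. Otherwise let $x_n$ minimize $\varphi$ on $C_n$.

Assume that phase $j$ never ends. Since $\{m_n\}$ is nondecreasing and bounded, $s_n$ eventually equals a constant $s$. The nonempty weakly compact sets $C_n[s]$ decrease. By Lemma 3(a), along the infinitely many $n$ with $\delta_n\ge\eta$, the points $x_n$ converge strongly to a point of $C_\infty$. By Lemma 4(a), their residuals tend to zero, a contradiction. Thus all phases end. Since $\varphi(x_n)-m_n\le1/j$ in phase $j$, the proof is complete. □

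*Remark 8* Case (i) is essentially known; see [13] and the proof of [9, Theorem 14(2)]. Its argument shows that, under the Kadec–Klee property, every run with $\delta_n\to0$ converges strongly and has residuals tending to zero. Case (iii) is a simple consequence of renorming. The main point is (ii), where the tolerances may tend to zero.

### 3.3 Ineffective tolerances

Our examples consist of layers lying at different depths beneath a point of the unit sphere. A small tolerance forces the iterate to stay close to the deepest remaining layer.

**Lemma 9** *Suppose that $e$ is a unit vector, $\gamma_k>0$, $\sum_k\gamma_k\le\frac12$, and $t_k:=\sum_{l\ge k}\gamma_l$. Suppose that $W_k\subset\ker Je$ are nonempty compact convex sets with $\|e+w\|\le1+\gamma_k/20$ for $w\in W_k$. Suppose that $G_k\in E^*$ equals $1$ on $W_k$ and vanishes at $e$ and on $W_l$ for all $l>k$. Put*
$$U_k:=(1-t_k)(e+W_k),\qquad D_k:=\overline{\operatorname{conv}}\Big(\{e,2e\}\cup\bigcup_{l\ge k}U_l\Big).$$
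*Then the following hold.*

(a) *$D_k=\operatorname{conv}(U_k\cup D_{k+1})$ and $D_k\cap\{G_k\le0\}=D_{k+1}$.*

(b) *If $D\subset D_k$ meets $U_k$, and $x\in D$ satisfies $\|x\|^2\le d^2(0,D)+\gamma_k/20$, then $x\in S(e,t_k)$ and*
$$x=\alpha(1-t_k)(e+w)+(1-\alpha)y\tag{5}$$
*with $w\in W_k$, $y\in D_{k+1}$, and $\alpha\in[\frac9{10},1]$. In particular, $\langle x,G_k\rangle=\alpha(1-t_k)\ge\frac9{20}$.*

*Proof* (a) The convex hull of a compact convex set and a bounded closed convex set is closed. So the first equality holds, and every $x\in D_k$ has the form (5) with $\alpha\in[0,1]$. Since $G_k$ vanishes on $D_{k+1}$, we have $\langle x,G_k\rangle=\alpha(1-t_k)$. This gives the second equality.

(b) We have $d(0,D)\le s:=1-t_k+\gamma_k/20$. As $s\ge\frac12$, it follows that $\|x\|\le s+\gamma_k/20$. Moreover, $\langle y,Je\rangle\ge1-t_{k+1}$ for $y\in D_{k+1}$. Hence
$$1-t_k+(1-\alpha)\gamma_k\le\langle x,Je\rangle\le\|x\|\le1-t_k+\gamma_k/10\le1,$$
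which proves the assertions. □

**Lemma 10** *Suppose that $E$ fails the Kadec–Klee property. Then there are a unit vector $e$ and $K>0$ with the following property. Let $h_k>0$ and $N_k:=1$ for all $k$, and let $b\in E^*$ satisfy $\langle e,b\rangle=0$. Then there are $w_{k,i}\in\ker Je\cap\ker b$ and $g_{k,j}\in E^*$ $(1\le i,j\le N_k)$ such that*
$$\|e+w_{k,i}\|\le1+h_k,\qquad\|g_{k,j}\|\le K/4,\qquad\langle e,g_{k,j}\rangle=0,$$
$$\langle w_{l,i},g_{k,j}\rangle=\begin{cases}1&\text{if }l=k\text{ and }i\ge j,\\0&\text{otherwise.}\end{cases}$$
*If $E$ fails (S), then $e$ and $K$ can be chosen so that this holds for arbitrary positive integers $N_k$.*

*Proof* In the first case, Lemma 1 provides $e$ and $\varepsilon>0$ such that every $S(e,h)$ contains a point at distance at least $\varepsilon$ from $e$. In the second, choose $e$ and $\varepsilon$ such that every $S(e,h)$ contains $\varepsilon$-chains of all lengths.

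*Step 1: one block.* Let $Y$ be a closed subspace of finite codimension and let $0<h\le1$. Let $N=1$ in the first case, and let $N$ be arbitrary in the second. We find $w_1,\dots,w_N\in Y$ and $g_1,\dots,g_N\in E^*$ with $\|e+w_i\|\le1+h$, $\|g_j\|\le16/\varepsilon$, and $\langle w_i,g_j\rangle=\mathbf 1_{\{i\ge j\}}$.

Let $Q$ be a bounded linear projection onto $Y$. Since $I-Q$ has finite rank, Lemma 1(a) gives $h'\le h/2$ such that
$$\|Q(z-e)-(z-e)\|\le\min\{h/2,\varepsilon/4\}\quad\text{for all }z\in S(e,h').$$
Thus the set $Y_h:=\{w\in Y:\|e+w\|\le1+h\}$ contains a vector of norm at least $\varepsilon/2$ in the first case. The Hahn–Banach theorem then gives the claim.

In the second case, $Y_h$ contains $\frac\varepsilon2$-chains $y_0,\dots,y_M$ for all $M$, and $\|y_i\|\le3$. We may assume $N\ge2$. By separation, there are unit functionals $y_1^*,\dots,y_M^*$ with
$$\langle y_i-y_{i'},y_j^*\rangle\ge\varepsilon/2\quad(i'<j\le i).$$
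Let $0<\eta\le\varepsilon/8$, and partition $[-3,3]$ into finitely many intervals of length at most $\eta$. Colour each pair $1\le i<j\le M$ by the two intervals containing $\langle y_i,y_j^*\rangle$ and $\langle y_j,y_i^*\rangle$. For large $M$, Ramsey's theorem gives a monochromatic set
$$s_1<i_1<s_2<\dots<s_N<i_N<s_{N+1}.$$
Put $w_k:=y_{i_k}$. There are numbers $A$ and $B$ such that $\langle w_k,y^*_{s_j}\rangle$ is within $\eta$ of $A$ for $k<j$, and within $\eta$ of $B$ for $k\ge j$. Since $\langle w_2-w_1,y^*_{s_2}\rangle\ge\varepsilon/2$, we have $B-A\ge\varepsilon/4$. Therefore
$$\tilde g_j:=\frac{y^*_{s_j}-y^*_{s_{N+1}}}{B-A}$$
has norm at most $8/\varepsilon$, and $|\langle w_k,\tilde g_j\rangle-\mathbf 1_{\{k\ge j\}}|\le8\eta/\varepsilon$. The matrix $(\mathbf 1_{\{k\ge j\}})$ is invertible. So, if $\eta$ is small in terms of $N$ and $\varepsilon$, the exact values are attained by combinations $g_j=\sum_lc_{jl}\tilde g_l$ with $(c_{jl})$ so close to the identity that $\sum_l|c_{jl}|\le2$. This proves the claim.

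*Step 2: all blocks.* Suppose that the blocks $l<k$ have been chosen, and let $X_k$ be the span of $e$ and their vectors. Choose finitely many unit functionals such that, at each $x\in X_k$, one of them has absolute value at least $\|x\|/2$. Let $Y$ be the common kernel of these functionals, $Je$, $b$, and all $g_{l,j}$ with $l<k$. For $x\in X_k$ and $y\in Y$ we have $\|x\|\le2\|x+y\|$, hence $\|y\|\le3\|x+y\|$.

Apply Step 1 to $Y$ and $h=\min\{h_k,1\}$, and put $w_{k,i}:=w_i$. Let $g_{k,j}$ be a Hahn–Banach extension of $x+y\mapsto\langle y,g_j\rangle$. The lemma holds with $K:=192/\varepsilon$. □

**Theorem 11** *The following hold.*

(1) *Suppose that $E$ fails the Kadec–Klee property and $\sum_n\delta_n<\infty$. Then there are bounded closed convex sets $C$ and $F$, with exactly one common point, such that for $T:=P_F|_C$ and $u:=0$, **every run** satisfies*
$$\|x_n-Tx_n\|\ge1\ \text{ for all }n,\qquad x_n\rightharpoonup p\notin\operatorname{Fix}(T).\tag{6}$$

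(2) *Suppose that $E$ fails (S) and $\delta_n\to0$. Then for every rule there are such sets $C$ and $F$ for which the run produced by the rule satisfies (6).*

*Proof* For $u=0$, both choices of $\varphi$ equal $\|\cdot\|^2$. Divide the steps into stages $n_k\le n<n_{k+1}$, with $n_1=1$. In (1), take $n_k:=k$. In (2), choose $n_k$ strictly increasing with $\delta_n\le2^{-k}$ for $n\ge n_k$ and $k\ge2$. If $\Delta_k$ is the largest tolerance in stage $k$, then $\sum_k\Delta_k<\infty$ in both cases.

Take $e$ and $K$ from Lemma 10, and fix $R\ge20K$ with $R^2\ge80\sum_k\Delta_k$. Dilation by $R$ turns runs and rules for $\{\delta_n/R^2\}$ into runs and rules for $\{\delta_n\}$, and conversely. It multiplies residuals by $R$. So we use the tolerances $\delta_n/R^2$ and bound the residuals below by $1/(20K)$.

Put
$$\gamma_k:=20\Delta_k/R^2+2^{-k-2},\qquad h_k:=\gamma_k/20,\qquad N_k:=3^{\,n_{k+1}-n_k-1}.$$
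Then $\sum_k\gamma_k\le\frac12$, and the tolerances in stage $k$ are at most $\gamma_k/20$. Fix a unit functional $b$ with $\langle e,b\rangle=0$, and take the system given by Lemma 10. Apply Lemma 9 to $W_k:=\operatorname{conv}\{w_{k,i}:i\le N_k\}$ and $G_k:=g_{k,1}$, and put $C:=D_1$. Note that $b$ vanishes on $C$.

*The cuts.* For an interval of indices $L=\{i,\dots,j\}$ in block $k$, put $\chi_L:=g_{k,i}-g_{k,j+1}$, where $g_{k,N_k+1}:=0$. Put also $\chi_\emptyset:=0$. Thus $\chi_L$ equals $1$ at $w_{k,l}$ for $l\in L$, and it vanishes at $e$ and at all other vectors of the system. During stage $k$ we maintain an interval $L$, initially $\{1,\dots,N_k\}$, such that
$$C_n=\operatorname{conv}\big(\{(1-t_k)(e+w_{k,i}):i\in L\}\cup D_{k+1}\big).\tag{7}$$

Let $x_n$ satisfy (1). By Lemma 9(b), applied with $W_k$ replaced by $\operatorname{conv}\{w_{k,i}:i\in L\}$, it has the form (5) with $w=\sum_{i\in L}\mu_iw_{k,i}$, where $\mu$ is a probability vector. If $|L|>1$, split $L$ into three intervals of equal length, and let $L'$ be one with $\mu(L')\le\frac13$. If $|L|=1$, which happens exactly at the last step of the stage, let $L':=\emptyset$. Define
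$$f_n:=\chi_L-\chi_{L'},\qquad \tilde f_n:=f_n-5Kb,\qquad H_n:=\{\tilde f_n\le0\},\qquad y_n:=P_{H_n}x_n.$$
Then $\|f_n\|\le K$. With $\beta:=\alpha(1-t_k)\ge\frac9{20}$, we have
$$\langle x_n,\tilde f_n\rangle=\langle x_n,f_n\rangle\ge\tfrac23\beta\ge\tfrac3{10}.\tag{8}$$
By (4), using $y_n$ in place of $Tx_n$ in (2) gives $C_{n+1}=C_n\cap\{f_n\le0\}$. This is the set (7) with $L'$ in place of $L$. At the end of the stage it is $D_{k+1}$, so the construction continues.

We claim that
$$\langle x_n,f_m\rangle\le\tfrac12\langle x_n,f_n\rangle\quad\text{for all }m\ne n.\tag{9}$$
If $m<n$, the left side is at most $0$. If $m>n$ belongs to the same stage, it is at most $\beta\mu(L')\le\beta/3$. If $m$ belongs to a later stage, then $f_m$ vanishes on $U_k$ and is at most $1$ on $D_{k+1}$, so the left side is at most $1-\alpha\le\frac1{10}$. In view of (8), this proves (9).

In (2), we carry out this construction by feeding the pairs $(x_n,y_n)$ to the given rule, and we put $A_n:=\{x_n\}$. In (1), all $N_k$ equal $1$, so $C_n=D_n$ and $f_n=g_{n,1}$ regardless of the chosen points. There we let $A_n$ be the set of all points of $D_n$ that satisfy (1). In both cases, (8) and (9) hold for every point of $A_n$.

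*The set $F$.* Let $x\in A_n$ and $y:=P_{H_n}x$. Since $4K\le\|\tilde f_n\|\le6K$, formula (4) gives
$$\frac1{20K}\le\|x-y\|\le\frac{\langle x,f_n\rangle}{4K}.\tag{10}$$
Also $\langle y,\tilde f_n\rangle=0$. Hence, for $m\ne n$,
$$\langle y,\tilde f_m\rangle=\langle y,f_m-f_n\rangle\le-\tfrac12\langle x,f_n\rangle+2K\|x-y\|\le0,$$
and moreover
$$5K\langle y,b\rangle=\langle y,f_n\rangle\ge\langle x,f_n\rangle-K\|x-y\|\ge\tfrac9{40}.$$
Let $F_0$ be the closed convex hull of all these points $y$, for all $n$. It is bounded, so $F:=\operatorname{conv}(\{2e\}\cup F_0)$ is bounded and closed. The functional $b$ is positive on $F_0$ and zero on $C$. Therefore $C\cap F=\{2e\}$.

We have shown that $F\subset H_n$ for all $n$. For $x\in A_n$, the nearest point of $H_n$ to $x$ belongs to $F$, so $P_Fx=P_{H_n}x$. By induction, the runs in the statement therefore follow the construction above. The residual bound is (10). By Lemmas 9(b) and 1(a), $x_n\rightharpoonup e\notin C\cap F$. □

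### 3.4 The trichotomy

**Theorem 12** *Every smooth, strictly convex, and reflexive Banach space $E$ satisfies exactly one of the following.*

(I) *$E$ has the Kadec–Klee property, and every sequence of tolerances is effective.*

(II) *$E$ has (S) but not the Kadec–Klee property, and $\{\delta_n\}$ is effective if and only if $\sum_n\delta_n=\infty$.*

(III) *$E$ fails (S), and $\{\delta_n\}$ is effective if and only if $\limsup_n\delta_n>0$.*

*Proof* The Kadec–Klee property implies (S), so the three geometric conditions partition the spaces. Theorem 7 gives the effective sequences, and Theorem 11 excludes all others. □

*Remark 13* By Remark 8 and Theorem 11(1), the uniform convexity in [9, Theorems 14(2) and 15(2)] can be relaxed, among smooth, strictly convex, and reflexive spaces, exactly to the Kadec–Klee property. The obstruction is stronger than a failure of the exact method. With summable tolerances, even a choice of iterates made with full knowledge of $T$ fails. Our mappings are metric projections, so they also belong to the narrower class considered in [7, 8].

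Theorem 12 further shows that no intermediate threshold occurs. If one sequence tending to zero is effective for $E$, then every nonsummable sequence is effective.

The adaptive construction in Theorem 11(2) uses the resisting oracle idea of Nemirovsky and Yudin [16].

## 4 Deduced results

### 4.1 A characterization of superreflexivity

**Example 14** Let $(Y,|\cdot|)$ be an infinite-dimensional, separable, reflexive, smooth space. Let $\{y_i^*\}$ be a sequence in the unit ball of $Y^*$ that separates points. Let $\nu$ be the norm on $\mathbb R^2$ whose unit ball consists of the points within Euclidean distance $1$ of $\{0\}\times[-2,2]$. It is $C^1$ away from the origin, $\nu(t,s)\ge|t|$, and $\nu(t,s)=|t|$ for $|s|\le2|t|$. Define an equivalent norm on $E_Y:=\mathbb R\times Y$ by
$$\|(t,y)\|^2:=\tfrac12\nu(t,|y|)^2+\tfrac12t^2+\sum_{i\ge1}2^{-i}\langle y,y_i^*\rangle^2.$$

The last two terms form a positive definite quadratic form, so the norm is strictly convex. It is smooth by the chain rule where $y\ne0$, and near $(t,0)$ with $t\ne0$ the first term equals $t^2/2$. The vector $e:=(1,0)$ has norm one, and $Je$ is the first coordinate, because $\|(t,y)\|\ge|t|$. Identify $y$ with $(0,y)$, and put $Y_l:=\bigcap_{i\le l}\ker y_i^*$. Then
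$$\|e+y\|^2\le1+2^{2-l}\quad\text{for }y\in Y_l\text{ with }|y|\le2.\tag{11}$$

Thus every $S(e,h)$ contains a translate of the unit ball of some $(Y_l,|\cdot|)$. By Lemma 1, $E_Y$ fails the Kadec–Klee property. If $Y$ is superreflexive, then $E_Y$ is of class (II). Otherwise no $Y_l$ is superreflexive, since $Y_l$ has finite codimension. Lemma 2 then shows that $E_Y$ is of class (III).

In particular, class (II) contains a space isomorphic to $\ell^2$.

**Corollary 15** *A separable reflexive Banach space $X$ is superreflexive if and only if the tolerances $\delta_n=1/n$ are effective for every equivalent smooth and strictly convex norm on $X$.*

*Proof* If $X$ is superreflexive, use Lemma 2 and Theorem 7(ii). If not, let $Y$ be a closed hyperplane of $X$, equipped with an equivalent smooth norm, which exists by separability [3]. Then $X$ is isomorphic to $E_Y$, which is of class (III). □

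### 4.2 An explicit rule and its sharp rate

The rule in Theorem 7(ii) is not meant for computation. For superreflexive spaces and bounded domains, Tikhonov regularization can take its place.

**Theorem 16** *Suppose that $E$ has an equivalent norm satisfying (3), $C$ is bounded, and $\{\delta_n\}$ is nonincreasing. Choose $B>0$ with $\psi:=|\cdot|^q/B\le1$ on $C$, and let*
$$x_n:=\operatorname*{argmin}_{x\in C_n}\{\varphi(x)+\delta_n\psi(x)\}.$$
*Then $\{x_n\}$ is a run, and for every $z\in\operatorname{Fix}(T)$,*
$$\sum_n\delta_n\|x_n-Tx_n\|^q\le\frac B{2c}\big(\varphi(z)+\delta_1\big).\tag{12}$$
*If, in addition, $\delta_n\to0$, $\sum_n\delta_n=\infty$, and $I-T$ is demiclosed at zero, then $\{x_n\}$ converges weakly to the minimizer of $\varphi$ on $\operatorname{Fix}(T)$.*

*Proof* Condition (1) follows from $0\le\psi\le1$. Put $v_n:=\varphi(x_n)+\delta_n\psi(x_n)$. Comparing $x_n$ with $(x_n+x_{n+1})/2\in C_n$ and using (3), we get
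$$\frac{2c}B\delta_n\|x_n-x_{n+1}\|^q\le\varphi(x_{n+1})+\delta_n\psi(x_{n+1})-v_n\le v_{n+1}-v_n+\delta_n-\delta_{n+1}.$$
Sum over $n$, and use Lemma 4(a), $v_1\ge0$, and $v_{n+1}\le\varphi(z)+\delta_{n+1}$. This gives (12). The last assertion follows as at the beginning of the proof of Theorem 7. □

For $q\ge2$, let $E_q$ be the space of Example 14 with $Y=\ell^q$ and the coordinate functionals as $y_i^*$. It is isomorphic to $\ell^q$, so (3) holds by Clarkson's inequality. In $E_q$, the convergence of the series in (12) is all that any rule can guarantee.

**Theorem 17** *Suppose that $E=E_q$, that $\{\delta_n\}$ is nonincreasing and tends to zero, and that $r_n\in(0,1]$ satisfy $\sum_n\delta_nr_n^q<\infty$. Then for every rule there is a problem with $u=0$, bounded $C$, a unique fixed point $z$, and $I-T$ demiclosed at zero, such that*
$$\|x_n-Tx_n\|\ge r_n\quad\text{and}\quad\|x_n-z\|\ge1\quad\text{for all }n,$$
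*and $\|x_n-Tx_n\|\ge1$ for infinitely many $n$.*

*Proof* Raise $r_n$ to $1$ on an infinite set of indices over which $\{\delta_n\}$ is summable. Put $n_1:=1$, and let $n_{k+1}$ be the least index with $\sum_{n_k\le n<n_{k+1}}r_n^q\ge1$. The largest tolerance in stage $k$ is $\Delta_k:=\delta_{n_k}$, and
$$\Delta_{k+1}\le\sum_{n_k\le n<n_{k+1}}\delta_nr_n^q.$$
Hence $\sum_k\Delta_k<\infty$. Let $K$ be twice an upper bound for the norms of the coordinate functionals on $E_q$. Choose $R$ and $\gamma_k$ as in the proof of Theorem 11, and work with the tolerances $\delta_n/R^2$.

For each $k$, choose basis vectors $\xi_k$ and $\zeta_n$ $(n_k\le n<n_{k+1}-1)$ of $\ell^q$, all distinct. Denote their coordinate functionals by $\xi_k^*$ and $\zeta_n^*$. Put
$$W_k:=\Big\{\xi_k+\sum_ns_n\zeta_n:\sum_n|s_n|^q\le1\Big\},\qquad G_k:=\xi_k^*,$$
where $n$ ranges over $n_k\le n<n_{k+1}-1$. By (11), the basis vectors can be taken so far out that Lemma 9 applies. Put $C:=D_1$.

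Let $x_n$ be the point returned by the rule in stage $k$. If $n$ is not the last step of the stage, choose $\sigma_n=\pm1$ with $\sigma_n\langle x_n,\zeta_n^*\rangle\le0$, and put $f_n:=r_nG_k-\sigma_n\zeta_n^*$. At the last step, put $f_n:=G_k$. Feed the rule $y_n:=P_{H_n}x_n$, where $H_n:=\{f_n\le0\}$.

We check by induction that, throughout stage $k$, we have $D_{k+1}\subset C_n\subset D_k$ and
$$(1-t_k)\Big(e+\xi_k+\sum_{n_k\le m<n}\sigma_mr_m\zeta_m\Big)\in C_n\cap U_k.$$
The displayed point belongs to $U_k$ by the minimality of $n_{k+1}$. Suppose that the assertion holds at step $n$. Lemma 9(b) gives $\langle x_n,G_k\rangle\ge\frac9{20}$, so $\langle x_n,f_n\rangle\ge\frac9{20}r_n$. By (4), $C_{n+1}=C_n\cap H_n$. If $n$ is not the last step, all the functionals $f_{n_k},\dots,f_n$ vanish on $D_{k+1}$ and at the displayed point for step $n+1$. If it is the last step, Lemma 9(a) gives $C_{n+1}=D_{k+1}$. This completes the induction, and we obtain
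$$\|x_n-y_n\|\ge\frac{9r_n}{20K},\qquad\|x_n-e\|\ge\frac9{20K},\qquad x_n\rightharpoonup e.$$

The points $x_n$ are distinct because $x_n\notin C_{n+1}$. Define $Tx_n:=y_n$, and $Tx:=e$ for all other $x\in C$. Since $e\in H_n$ for all $n$, formula (4) shows that $T$ is a cutter mapping of type (P), and $\operatorname{Fix}(T)=\{e\}$.

Suppose that $z_j\rightharpoonup z'$ and $z_j-Tz_j\to0$. Either infinitely many $z_j$ are not iterates, and these converge to $e$, or eventually $z_j$ is an iterate whose index tends to infinity. In both cases $z'=e$, so $I-T$ is demiclosed at zero. Dilation by $R\ge20K$ finishes the proof. □

*Remark 18* For $\delta_n=1/n$, Theorem 16 gives $\min_{k\le n}\|x_k-Tx_k\|=O((\log n)^{-1/q})$. Taking $r_n=(\log(n+2))^{-s}$ with $s>1/q$ in Theorem 17 shows that no rule improves this exponent in $E_q$. Theorem 17 also shows that, in Theorem 7(ii), weak convergence cannot be replaced by strong convergence, nor the lower limit by a limit.

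### 4.3 Feasibility problems and maximal monotone operators

**Corollary 19** *Suppose that $E$ is superreflexive and fails the Kadec–Klee property, and let $\varphi=\|\cdot-u\|^2$. Then the following are equivalent.*

(a) *There is a rule such that, for all $u$ and all intersecting closed convex sets $C$ and $F$, the run for $T=P_F|_C$ converges weakly to $P_{C\cap F}u$.*

(b) *$\sum_n\delta_n=\infty$.*

*Proof* Combine Lemma 2 with Theorems 7(ii) and 11(1). □

For a maximal monotone operator $A\subset E\times E^*$ with a zero and $\lambda>0$, the resolvent $P_\lambda:=(I+\lambda J^{-1}A)^{-1}$ is a cutter mapping of type (P) whose fixed points are the zeros of $A$ (see [9, Sect. 4]). Since $\lambda^{-1}J(x-P_\lambda x)\in AP_\lambda x$, maximality shows that $I-P_\lambda$ is demiclosed at zero. Theorem 7(ii) therefore gives a counterpart of [9, Corollaries 24 and 25] without uniform convexity.

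**Corollary 20** *Suppose that $E$ has (S), for instance that $E$ is superreflexive, and that $\sum_n\delta_n=\infty$. Then there is a rule such that, for every such $A$ and $\lambda$, the run for $T=P_\lambda$ on $C=\overline{\operatorname{dom}(A)}$ converges weakly to $P_{A^{-1}0}u$ or $\Pi_{A^{-1}0}u$, according to the choice of $\varphi$.*

Taking $A=\partial f$ gives the corresponding result for minimizers of a proper lower semicontinuous convex function $f$.

## 5 Conclusions

For cutter mappings of type (P) in smooth, strictly convex, and reflexive spaces, we have determined which error tolerances can make the shrinking projection method succeed. Errors are unnecessary exactly in Kadec–Klee spaces. In all other such spaces they must be nonsummable. This suffices exactly under property (S), and otherwise the tolerances must not tend to zero. The lower bounds concern the scheme (1)–(2) in the given norm, and they use the freedom to choose $C$. We have not decided whether they persist for resolvents with $C=\overline{\operatorname{dom}(A)}$, and we have not treated cutter mappings of types (Q) and (R).
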